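\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diam}{diam}

\title{Defensive forecasting without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The meta-theorem of Vovk, Nouretdinov, Takemura, and Shafer says that
Forecaster can stop a continuous Skeptic from making money, provided the
observations lie in a pre-compact subset of a Hilbert space. We remove the
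compactness assumption. For every bounded observation space and every $k$
we find the exact amount that Skeptic can earn per round, with stakes of
norm at most one, when Forecaster may randomize among $k$ forecasts. This
amount lies between $\chi/(\sqrt2\,k)$ and $\chi/\sqrt k$, where $\chi$ is
the Hausdorff measure of non-compactness of the observation space, and
both bounds are attained. The original theorem is the case $\chi=0$,
$k=1$. If Forecaster may randomize among any finite number of forecasts,
he can deny Skeptic all profit, in any Banach space, exactly when the
observation space is weakly pre-compact. The infinite-dimensional value
also governs computation in finite dimension: on the unit ball of $\R^m$,
improving on $1/\sqrt k$ by a constant factor takes
$2^{\Omega(\sqrt{m/k})}$ evaluations of Skeptic's strategy.
\end{abstract}

\section{Introduction}

In \cite{VNTS} Vovk, Nouretdinov, Takemura, and Shafer showed how to turn
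continuous laws of probability into strategies for forecasting vectors.
Their meta-theorem gives Forecaster a reply to any continuous move by
Skeptic that leaves Skeptic with no profit; mathematically, it solves a
variational inequality \cite{HS}. It requires the observation space $\bY$
to be a pre-compact subset of a Hilbert space, which excludes both the
unit ball of $\ell^2$ and forecasting with countably many classes. In this
paper we solve the game for all bounded $\bY$.

Later versions of the meta-theorem relax other assumptions but keep
compactness. Vovk \cite{V06,V07} treats probability forecasts on compact
spaces. Randomized forecasts cope with discontinuous tests
\cite{Sandroni,VS,KF}, and Foster and Hart \cite{FH} develop the
deterministic and randomized theories side by side for compact convex sets
in $\R^m$. For such sets Zhang et al.\ \cite{EVI} find randomized replies
in polynomial time (cf.\ \cite{NOR}), and Farina and Perdomo
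\cite{FP1,FP2} build efficient forecasting strategies on this basis.

Two known facts bear on the non-compact case. First, deterministic
forecasts do not suffice, since a non-compact closed convex set has a
continuous self-map without fixed points \cite{Klee,LS}; quantitative
forms of this failure are surveyed in \cite{CG}. Second, randomizing among
$k$ steps of the online gradient method \cite{Z} limits Skeptic's gain to
$R/\sqrt k$, where $R$ is the radius of $\bY$. This bound does not imply
the meta-theorem, as it is positive even for an interval.

Our meta-theorem, proved in \S\ref{sec:meta} and
Appendix~\ref{app:curve}, gives the exact value of the game with $k$
forecasts described in \S\ref{sec:game}. In \S\ref{sec:value} we deduce
that the radius can be replaced by the measure of non-compactness, which
recovers the result of \cite{VNTS}, and that the order $1/\sqrt k$ can
sometimes be replaced by $1/k$. In \S\ref{sec:Banach} we characterize the
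subsets of Banach spaces on which finite randomization leaves Skeptic with
nothing. Consequences for the K29 strategy are drawn in \S\ref{sec:K29}.

The paper \cite{VNTS} ends by asking for efficient ways to compute
Forecaster's reply in $\R^m$. For $k=1$ this is now known to be impossible
in general \cite{HPV,Rub}, also on the Euclidean ball \cite{ADDYZ,APY},
whereas for $k\ge m+2$ it is possible by \cite{EVI} and Carath\'eodory's
theorem. In \S\ref{sec:computing} and Appendix~\ref{app:hard} we cover
nearly all the range in between. On the ball, for $k=o(m/\log^2m)$, no
method making polynomially many evaluations of Skeptic's move improves
even the constant in the guarantee of the gradient method.

\section{Forecasting with lotteries}\label{sec:game}

Let $\bL$ be a real Hilbert space, not necessarily separable, with closed
unit ball $\bB$. Let $\bY\subseteq\bL$ be non-empty and bounded, and let
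$\bF$ be its closed convex hull. A \emph{lottery} is a probability measure
on $\bF$ with finite support; its \emph{size} is the number of points in
the support.

\bigskip
\noindent\textsc{Lottery Game}

\noindent\textbf{Players:} Reality, Skeptic, Forecaster

\noindent\textbf{Parameters:} a set $\bX$, $\bL$, $\bY$, a positive
integer $k$, $\K_0\in\R$

\noindent\textbf{Protocol:}
\begin{tabbing}
\quad\=\quad\=\kill
\>FOR $n=1,2,\ldots$:\\
\>\>Reality reveals a datum $x_n\in\bX$.\\
\>\>Skeptic chooses a bounded continuous $S_n:\bF\to\bL$.\\
\>\>Forecaster chooses a lottery $P_n$ of size at most $k$.\\
\>\>Reality reveals an observation $y_n\in\bY$.\\
\>\>$\K_n:=\K_{n-1}+\int\ip{S_n(f)}{y_n-f}\,P_n(\D f)$.\\
\>END FOR
\end{tabbing}

\noindent
All moves are public. For $k=1$ and pre-compact $\bY$ this is Forecasting
Game~3 of \cite{VNTS}. For larger $k$ one should think of the forecast
$f_n$ as drawn from $P_n$ once $y_n$ is fixed. Skeptic's realized capital
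then differs from $\K_n$ by a martingale whose $n$th increment is at most
$2\diam(\bY)\|S_n\|_\infty$ in absolute value, where
$\|S\|_\infty:=\sup_f\|S(f)\|$.

The support function
\[
  h(s):=\sup_{y\in\bY}\ip sy=\sup_{y\in\bF}\ip sy
\]
is sublinear and Lipschitz. The most that Skeptic can gain with $S$
against $P$ is
\begin{equation}\label{eq:gap}
\begin{split}
  \gap(S,P)&:=\sup_{y\in\bY}\int\ip{S(f)}{y-f}\,P(\D f)\\
  &=h\Bigl(\int S\,\D P\Bigr)-\int\ip{S(f)}f\,P(\D f).
\end{split}
\end{equation}

\subsection*{The gradient method}

For comparison we recall the argument of \cite{Z}. Let $\|S\|_\infty\le1$,
and let $\bY$ lie within distance $R>0$ of $f_1\in\bF$. Define $f_{i+1}$
as the point of $\bF$ nearest to $f_i+RS(f_i)/\sqrt k$. For $y\in\bY$,
\[
  \|f_{i+1}-y\|^2\le\|f_i-y\|^2-\frac{2R}{\sqrt k}\ip{S(f_i)}{y-f_i}
  +\frac{R^2}k.
\]
Summing, we see that the lottery $P$ with equal weights on
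$f_1,\dots,f_k$ satisfies
\begin{equation}\label{eq:gradient}
  \gap(S,P)\le R/\sqrt k.
\end{equation}

\section{Meta-theorem}\label{sec:meta}

A \emph{vanishing curve} is a norm-continuous map $u:[0,\infty)\to\bB$
such that $u(t)\to0$ weakly as $t\to\infty$. A \emph{$k$-mixture} of $u$
is a convex combination $\sum_{i=1}^kp_iu(t_i)$ of $k$ of its values. Set
\[
  \beta_k(\bY):=\sup_u\;\inf\{h(v): v\text{ is a $k$-mixture of }u\},
\]
the supremum being over all vanishing curves. This number is finite, and
it is non-negative since we may take $u=0$. Its definition involves
neither forecasts nor vector fields, but it is the value of one round of
the game.

\begin{theorem}\label{thm:main}
The following hold in the Lottery Game.
\begin{enumerate}
\item[(a)] For any positive $\epsilon_1,\epsilon_2,\ldots$, Forecaster can
guarantee that, for all $n$,
\[
  \K_n\le\K_{n-1}+\beta_k(\bY)\|S_n\|_\infty+\epsilon_n.
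\]
\item[(b)] For any $\epsilon>0$ there is a continuous $S:\bF\to\bB$ such
that, when Skeptic always plays $S$, Reality can guarantee that, for all
$n$,
\[
  \K_n\ge\K_{n-1}+\beta_k(\bY)-\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By homogeneity it is enough to show, for a continuous $S:\bF\to\bB$,
that the infimum of $\gap(S,P)$ over lotteries of size at most $k$ does
not exceed $\beta_k(\bY)$. We will move along a curve of forecasts and
split $S$ into a part that earns almost nothing and a vanishing curve.

Lemma~\ref{lem:curve} in Appendix~\ref{app:curve} provides a separable
closed subspace $E\subseteq\bL$, points $y^1,y^2,\ldots\in\bY$, and a
continuous $\gamma:[0,\infty)\to\bF$ with the following properties.
Writing $s(t):=S(\gamma(t))$ and $a(t):=\ip{s(t)}{\gamma(t)}$, we have
$s(t)\in E$ and
\begin{align}
  h(c)&=\sup_j\ip c{y^j}&&\text{for all }c\in E,\label{eq:norming}\\
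  \limsup_{t\to\infty}\bigl(\ip{s(t)}{y^j}-a(t)\bigr)&\le0
  &&\text{for all }j.\label{eq:limit}
\end{align}
Take an orthonormal basis $e_1,e_2,\ldots$ of $E$ (possibly finite) and
put $|v|:=\sum_i2^{-i}|\ip v{e_i}|$. This norm metrizes weak convergence
on bounded subsets of $E$. For $t\ge0$ and $c\in E$ define
\[
  \Delta(t,c):=\max\bigl\{h(c)-a(t),\ \|s(t)-c\|-1,\ |s(t)-c|\bigr\},
\]
and let $\delta(t):=\inf_{c\in E}\Delta(t,c)$. The function $\Delta$ is
non-negative, continuous in $t$, and convex in $c$. The function $\delta$
is bounded, as $\delta(t)\le\Delta(t,0)$.

We claim that $\delta(t)\to0$ as $t\to\infty$. Every sequence tending to
infinity has a subsequence $t_i$ along which $s(t_i)$ converges weakly to
some $c\in E$ and $a(t_i)$ converges to some number $a$. By
\eqref{eq:limit} and \eqref{eq:norming}, $h(c)\le a$. Moreover,
\begin{equation}\label{eq:Hilbert}
  \|s(t_i)-c\|^2\le1-2\ip{s(t_i)}c+\|c\|^2\to1-\|c\|^2\le1.
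\end{equation}
Hence $\Delta(t_i,c)\to0$, which proves the claim.

We can therefore choose a continuous function $\rho>\delta$ with
$\rho(t)\to0$. For each $t_0$ there is $c\in E$ such that
$\Delta(t,c)<\rho(t)$ at $t=t_0$, and so for all $t$ near $t_0$. Glue
these vectors together by a locally finite partition of unity. By
convexity, the resulting continuous map $c:[0,\infty)\to E$ satisfies
$\Delta(t,c(t))<\rho(t)$ for all $t$.

Given $\epsilon>0$, take $T$ such that $\rho\le\epsilon$ on $[T,\infty)$.
The last two entries in the definition of $\Delta$ show that
\[
  u(t):=\frac{s(T+t)-c(T+t)}{1+\epsilon}
\]
is a vanishing curve. So there are $t_1,\dots,t_k\ge T$ and a probability
vector $(p_1,\dots,p_k)$ such that
\[
  h\Bigl(\sum_ip_i\bigl(s(t_i)-c(t_i)\bigr)\Bigr)
  \le(1+\epsilon)(\beta_k(\bY)+\epsilon).
\]
Let $P$ put weight $p_i$ on $\gamma(t_i)$. By \eqref{eq:gap}, the
sublinearity of $h$, and the first entry in the definition of $\Delta$,
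\begin{align*}
  \gap(S,P)
  &\le h\Bigl(\sum_ip_i\bigl(s(t_i)-c(t_i)\bigr)\Bigr)
   +\sum_ip_i\bigl(h(c(t_i))-a(t_i)\bigr)\\
  &\le(1+\epsilon)(\beta_k(\bY)+\epsilon)+\epsilon.
\end{align*}
As $\epsilon$ is arbitrary, (a) follows.

(b) Take a vanishing curve $u$ such that $h(v)\ge\beta_k(\bY)-\epsilon/2$
for all its $k$-mixtures $v$. Skeptic will answer $f$ with a value of $u$
that is almost orthogonal to $f$. The function
\[
  g(f,t):=\sup_{t'\ge t}|\ip{u(t')}f|
\]
is $1$-Lipschitz in $f$ and decreases to $0$ as $t\to\infty$. Let $\psi$
be the continuous function equal to $0$ on $[0,\epsilon/4]$, equal to $1$
on $[\epsilon/2,\infty)$, and linear in between. Define
\[
  \tau(f):=1+\int_0^\infty\psi(g(f,t))\,\D t.
\]
Given $f_0$, choose $T$ with $g(f_0,T)\le\epsilon/8$. The integrand
vanishes when $t\ge T$ and $\|f-f_0\|\le\epsilon/8$, so $\tau$ is finite
and Lipschitz near $f_0$. Also $g(f,\tau(f))<\epsilon/2$: otherwise the
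integrand would equal $1$ on $[0,\tau(f)]$, giving $\tau(f)\ge1+\tau(f)$.

Thus $S(f):=u(\tau(f))$ is continuous and $\ip{S(f)}f<\epsilon/2$ for all
$f$. If $P$ has size at most $k$, then $\int S\,\D P$ is a $k$-mixture of
$u$, and \eqref{eq:gap} gives $\gap(S,P)>\beta_k(\bY)-\epsilon$. Reality
chooses an observation that witnesses this inequality.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains the meta-theorem of \cite{VNTS}. If $\bY$
is pre-compact, $\beta_1(\bY)=0$ by Theorem~\ref{thm:chi} below. The
continuous function $f\mapsto h(S(f))-\ip{S(f)}f$ attains its infimum on
the compact set $\bF$, so (a) holds for $k=1$ with all $\epsilon_n=0$.
\end{remark}

\section{The value of the game}\label{sec:value}

The \emph{Hausdorff measure of non-compactness} $\chi(\bY)$ is the infimum
of all $r$ such that finitely many balls of radius $r$ cover $\bY$. It
never exceeds the radius $R$ in \eqref{eq:gradient}, and it is zero
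exactly when $\bY$ is pre-compact.

\begin{theorem}\label{thm:chi}
For all $k$,
\[
  \frac{\chi(\bY)}{\sqrt2\,k}\le\beta_k(\bY)\le\frac{\chi(\bY)}{\sqrt k}.
\]
\end{theorem}

\begin{proof}
Fix $\delta>0$. Suppose $\bY$ is covered by finitely many balls with
radius $r$ and centres $c_j$, so that $h(v)\le\max_j\ip v{c_j}+r\|v\|$.
Given a vanishing curve $u$, choose $t_1,\dots,t_k$ in turn so that
$\ip{u(t_i)}{c_j}\le\delta$ for all $j$ and
$\ip{u(t_i)}{u(t_l)}\le\delta$ for $l<i$. The average $v$ of the $u(t_i)$
satisfies $h(v)\le\delta+r\sqrt{1/k+\delta}$. This gives the upper bound.

For the lower bound we may assume $\chi(\bY)>0$; let $0<r<\chi(\bY)$. The
set $\bY$ does not lie within distance $r$ of any finite-dimensional
subspace, since its projection onto such a subspace is pre-compact. So
there are $y^1,y^2,\ldots\in\bY$, each at distance more than $r$ from the
span of its predecessors. Their Gram--Schmidt orthonormalization
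$e_1,e_2,\ldots$ satisfies $\ip{e_n}{y^n}>r$ and $\ip{e_j}{y^n}=0$ for
$j>n$. Pass to a subsequence of the pairs $(e_n,y^n)$ along which $y^n$
converges weakly to some $c$. As $e_n\to0$ weakly, we can pass to a
further subsequence for which $|\ip{e_j}c|\le\delta/2$ for all $j$ and
$|\ip{e_j}{y^n-c}|\le\delta/2$ for $j<n$. Now
$\ip{e_j}{y^n}\ge-\delta$ whenever $j\ne n$.

Consider the vanishing curve
\begin{equation}\label{eq:standard}
  u(n-1+t):=\cos(\pi t/2)\,e_n+\sin(\pi t/2)\,e_{n+1},
  \quad n\ge1,\ t\in[0,1].
\end{equation}
A $k$-mixture $v$ of $u$ is a combination of the $e_j$ with non-negative
coefficients whose sum is at most $\sqrt2$. One of the $k$ weights is at
least $1/k$, so some coefficient, say the $n$th, is at least
$1/(\sqrt2\,k)$. Hence
\[
  h(v)\ge\ip v{y^n}\ge\frac r{\sqrt2\,k}-\sqrt2\,\delta.
\]
It remains to let $\delta\to0$ and $r\to\chi(\bY)$.
\end{proof}

In particular, no fixed $k$ makes the value zero unless $\bY$ is
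pre-compact. The next two examples show that neither bound can be
improved, for any $k$.

\subsection*{Ellipsoids}

Let $\bL=\ell^2$ and $\bY=\{(a_jz_j)_j:\|z\|\le1\}$, where the semi-axes
$a_j\ge0$ are bounded, and put $a:=\limsup_ja_j$. Then $\chi(\bY)\le a$
and $h(v)=\|(a_jv_j)_j\|$. Form the curve \eqref{eq:standard} from the
coordinate vectors with $a_j>a-\delta$. Its values are unit vectors with
non-negative inner products, so each $k$-mixture $v$ has
$\|v\|^2\ge\sum_ip_i^2\ge1/k$ and $h(v)\ge(a-\delta)/\sqrt k$. With
Theorem~\ref{thm:chi} this yields $\chi(\bY)=a$ and
\[
  \beta_k(\bY)=\frac{\limsup_ja_j}{\sqrt k}.
\]
The bound \eqref{eq:gradient} has $\sup_ja_j$ in the numerator. For the
unit ball of $\ell^2$ the value is $1/\sqrt k$.

\subsection*{Countably many classes}

Let $\bY$ be the set of coordinate vectors in $\ell^2$. Here $\bF$
consists of the sub-probability vectors, $\chi(\bY)=1$, and
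$h(v)=\sup_nv_n$. We claim that
\[
  \beta_k(\bY)=\frac1{\sqrt2\,k},
\]
whereas \eqref{eq:gradient} gives only $1/\sqrt k$.

Let $u=(u_n)_n$ be a vanishing curve. The open sets
$\{t:u_n(t)>1/\sqrt2\}$ are disjoint, and none of them contains a
half-line. By connectedness their union contains no half-line either, so
$h(u(t))\le1/\sqrt2$ for arbitrarily large $t$. Choose such
$t_1,\dots,t_k$ in turn so that the finite sets $\{n:u_n(t_i)>\delta\}$
are disjoint. The average $v$ of the $u(t_i)$ has
$h(v)\le1/(\sqrt2\,k)+\delta$. This bounds $\beta_k(\bY)$ from above, and
Theorem~\ref{thm:chi} gives the matching lower bound.

\section{Lotteries of unrestricted size}\label{sec:Banach}

If the size of the lottery may depend on Skeptic's move, the conclusion of
\cite{VNTS} survives with no error term. In this section $\bL$ is any real
Banach space, $\bY\subseteq\bL$ is any non-empty set, Skeptic's moves take
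values in the dual space $\bL^*$, and $\ip\cdot\cdot$ is the duality
pairing. Forecaster may use any lottery. Skeptic may use any, possibly
unbounded, $S:\bF\to\bL^*$ that is \emph{radially continuous}: for all
$f,y\in\bF$, the function $t\mapsto\ip{S(f+t(y-f))}{y-f}$ is continuous on
$[0,1]$.

\begin{theorem}\label{thm:Banach}
Forecaster can guarantee $\K_0\ge\K_1\ge\K_2\ge\cdots$ in this game if and
only if the weak closure of $\bY$ is weakly compact. If it is not, there
are $r>0$ and a norm-continuous $S$ with $\|S\|_\infty\le1$ such that
$\gap(S,P)>r$ for every lottery $P$.
\end{theorem}

\begin{proof}
Suppose the weak closure of $\bY$ is weakly compact. By Krein's theorem
(\cite{DS}, Theorem V.6.4), so is its closed convex hull $\bF$. Fix
Skeptic's move $S$ and consider the weakly closed sets
\[
  H_f:=\{y\in\bF:\ip{S(f)}{y-f}\ge0\},\qquad f\in\bF.
\]
Suppose they have a common point $f^*$. For $y\in\bF$, $t\in(0,1]$, and
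$f=f^*+t(y-f^*)$, the inclusion $f^*\in H_f$ reads
$\ip{S(f)}{y-f^*}\le0$. Letting $t\to0$ gives $\ip{S(f^*)}{y-f^*}\le0$, so
Forecaster can play the single forecast $f^*$.

Otherwise some finite intersection $H_{f_1}\cap\dots\cap H_{f_k}$ is
empty. The convex set
$W:=\{(\ip{S(f_i)}{y-f_i})_{i=1}^k:y\in\bF\}$ then misses $[0,\infty)^k$.
So there is a non-zero $p\in\R^k$ with $p\cdot w\le p\cdot z$ for all
$w\in W$ and $z\in[0,\infty)^k$. This forces $p\ge0$ and $p\cdot w\le0$ on
$W$. Forecaster plays the $f_i$ with probabilities proportional to the
$p_i$.

Now suppose the weak closure of $\bY$ is not weakly compact. If $\bY$ is
unbounded, the uniform boundedness principle gives a constant $S$ with
infinite gap against every lottery. If $\bY$ is bounded, the weak$^*$
closure of $\bF$ in $\bL^{**}$ is weak$^*$ compact, and so must contain a
point $z\notin\bL$. Let $r>0$ be smaller than the distance from $z$ to
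$\bL$. For each $f_0\in\bF$ there is $s\in\bL^*$ with $\|s\|\le1$ such
that $\ip s{z-f}>r$ at $f=f_0$, and hence for all $f$ near $f_0$. A
partition of unity on the metric space $\bF$ yields a continuous $S$ with
$\|S\|_\infty\le1$ and $\ip{S(f)}{z-f}>r$ for all $f$. For any lottery
$P$, the affine function $y\mapsto\int\ip{S(f)}{y-f}\,P(\D f)$ is weak$^*$
continuous on $\bL^{**}$ and exceeds $r$ at $z$. So it exceeds $r$
somewhere on $\bF$, and therefore somewhere on $\bY$.
\end{proof}

The condition holds for every bounded subset of a reflexive space. It
fails for the coordinate vectors of $\ell^1$, that is, for countably many
classes when Skeptic's stakes are bounded only in the supremum norm.

\begin{remark}
The first half of the proof combines Minty's lemma \cite{Minty} with an
alternative that, in $\R^m$, appears in Anagnostides et al.\ \cite{AFSZ}.
What we add is that weak compactness is enough for this argument and is
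also necessary for its conclusion.
\end{remark}

\section{A randomized K29 strategy}\label{sec:K29}

We return to a bounded set $\bY$ in a Hilbert space. Let $\G$ be a Hilbert
space of functions $G:\bF\times\bX\to\bL$, each continuous in its first
argument, such that $\|G(f,x)\|\le\mathbf c\|G\|_\G$ for a constant
$\mathbf c>0$. The elements of $\G$ serve as tests of calibration and
resolution. The following bound extends Theorem~4 of \cite{VNTS}, and the
version for matrix-valued kernels in \cite{FP1}, to non-compact $\bY$; the
strategy for Skeptic in the proof is theirs.

\begin{theorem}\label{thm:K29}
For any $b>\beta_k(\bY)$, Forecaster can guarantee with lotteries of size
at most $k$ that, for all $n$ and all $G\in\G$,
\[
  \left|\sum_{i=1}^n\int\ip{G(f,x_i)}{y_i-f}\,P_i(\D f)\right|
  \le\mathbf c\|G\|_\G\bigl(\diam(\bY)\sqrt n+bn\bigr).
\]
For $0\le b<\beta_k(\bY)$ this is impossible for some $\G$. With lotteries
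of unrestricted size it is possible for $b=0$.
\end{theorem}

\begin{proof}
Put $D:=\diam(\bY)$. By the Riesz representation theorem the $i$th summand
equals $\ip G{\Psi_i}_\G$ for some $\Psi_i\in\G$ with
$\|\Psi_i\|_\G\le\mathbf cD$. Let $A_n:=\Psi_1+\dots+\Psi_n$, with
$A_0:=0$, and let Skeptic play $S_n:=A_{n-1}(\cdot,x_n)$. By
Theorem~\ref{thm:main}(a), or by Theorem~\ref{thm:Banach} when the size is
unrestricted and $b=0$, Forecaster can ensure
$\ip{A_{n-1}}{\Psi_n}_\G\le b\mathbf c\|A_{n-1}\|_\G$. Then
\[
  \|A_n\|_\G^2\le\bigl(\|A_{n-1}\|_\G+b\mathbf c\bigr)^2+\mathbf c^2D^2.
\]
Since $(D\sqrt{n-1}+bn)^2+D^2\le(D\sqrt n+bn)^2$, induction gives
$\|A_n\|_\G\le\mathbf c(D\sqrt n+bn)$, and the bound follows from the
Cauchy--Schwarz inequality. For the impossibility, let $\G$ be spanned by
the field $S$ of Theorem~\ref{thm:main}(b) with
$\epsilon<\beta_k(\bY)-b$, and set $\|S\|_\G=\mathbf c=1$.
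\end{proof}

\section{Computing the forecasts}\label{sec:computing}

Let $\bL=\R^m$ and $\bY=\bB$. The value of the game is now zero, even for
$k=1$. Nevertheless, a Forecaster with limited time faces the value
$1/\sqrt k$ of the infinite-dimensional ball.

An \emph{algorithm} evaluates $S$ at adaptively chosen points of $\bB$,
possibly using randomness, and outputs a lottery supported by some of
these points. (An algorithm that outputs other points can be made to
evaluate them, at the cost of $k$ more evaluations.) By
\eqref{eq:gradient}, $k$ evaluations suffice for a lottery of size at most
$k$ with gap at most $1/\sqrt k$.

\begin{theorem}\label{thm:hard}
Let $\theta\in(0,1)$ and
\[
  d:=\left\lfloor\frac\theta{24}\sqrt{\frac mk}\right\rfloor\ge1.
\]
Suppose an algorithm makes fewer than $2^d$ evaluations and outputs a
lottery $P$ of size at most $k$. Then there is an $m$-Lipschitz
$S:\bB\to\bB$ for which, with probability at least $0.9$,
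\[
  \gap(S,P)>\frac{1-\theta}{\sqrt k}.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:hard}, imitates that of
Theorem~\ref{thm:main}(b), with a chain of $2^d$ random vectors in place
of the vanishing curve. For fixed $\theta$ and $k=o(m/\log^2m)$, the
number $2^d$ exceeds every polynomial in the dimension and the Lipschitz
constant.

\section{Further research}

Theorem~\ref{thm:main} uses the Hilbert structure, notably in
\eqref{eq:Hilbert}, and we do not know the value of the game with $k$
forecasts in a general Banach space. In Theorem~\ref{thm:hard} the
threshold $1/\sqrt k$ is exact, but the number of evaluations need not be.
For $k=1$ and a small constant gap, $2^{\Omega(m)}$ evaluations are needed
even with a bounded Lipschitz constant \cite{Rub,ADDYZ}. It would be
interesting to know whether the same is true for each fixed $k\ge2$, all
the way up to the threshold.

\begin{thebibliography}{99}

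\bibitem{AFSZ} I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H.~Zhang.
A polynomial-time algorithm for variational inequalities under the Minty
condition. arXiv:2504.03432, 2025.

\bibitem{APY} I.~Anagnostides, I.~Panageas, and J.~Yan.
On the role of geometry in solving variational inequalities.
arXiv:2611.04151, 2026.

\bibitem{ADDYZ} I.~Attias, Y.~Dagan, C.~Daskalakis, R.~Yao, and
M.~Zampetakis. Smoothed analysis of Nash equilibrium and fixed point
computation, and efficiency of the homotopy method.
arXiv:2501.10884, 2025.

\bibitem{Browder} F.~E.~Browder. On continuity of fixed points under
deformations of continuous mappings.
\emph{Summa Brasiliensis Mathematicae} 4:183--191, 1960.

\bibitem{CDHS} Y.~Carmon, J.~C.~Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Mathematical Programming} 184:71--120, 2020.

\bibitem{CG} E.~Casini and K.~Goebel. Why and how much Brouwer's fixed
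point theorem fails in noncompact setting?
\emph{Milan Journal of Mathematics} 78, 2010.

\bibitem{DSz} K.~R.~Davidson and S.~J.~Szarek. Local operator theory,
random matrices and Banach spaces. In \emph{Handbook of the Geometry of
Banach Spaces}, vol.~1, pp.~317--366. North-Holland, 2001.

\bibitem{DS} N.~Dunford and J.~T.~Schwartz.
\emph{Linear Operators, Part I}. Interscience, 1958.

\bibitem{FP1} G.~Farina and J.~C.~Perdomo. Defensive generation.
arXiv:2602.21390, 2026.

\bibitem{FP2} G.~Farina and J.~C.~Perdomo. An efficient black-box
reduction from online learning to multicalibration, and a new route to
$\Phi$-regret minimization. arXiv:2604.19592, 2026.

\bibitem{FH} D.~P.~Foster and S.~Hart. Forecast hedging and calibration.
\emph{Journal of Political Economy} 129:3447--3490, 2021.

\bibitem{HS} P.~Hartman and G.~Stampacchia. On some non-linear elliptic
differential-functional equations.
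\emph{Acta Mathematica} 115:271--310, 1966.

\bibitem{HPV} M.~D.~Hirsch, C.~H.~Papadimitriou, and S.~A.~Vavasis.
Exponential lower bounds for finding Brouwer fixed points.
\emph{Journal of Complexity} 5:379--416, 1989.

\bibitem{KF} S.~M.~Kakade and D.~P.~Foster. Deterministic calibration and
Nash equilibrium.
\emph{Journal of Computer and System Sciences} 74:115--130, 2008.

\bibitem{Klee} V.~L.~Klee. Some topological properties of convex sets.
\emph{Transactions of the AMS} 78:30--45, 1955.

\bibitem{LS} P.~K.~Lin and Y.~Sternfeld. Convex sets with the Lipschitz
fixed point property are compact.
\emph{Proceedings of the AMS} 93:633--639, 1985.

\bibitem{Minty} G.~J.~Minty. Monotone (nonlinear) operators in Hilbert
space. \emph{Duke Mathematical Journal} 29:341--346, 1962.

\bibitem{NOR} A.~Nemirovski, S.~Onn, and U.~G.~Rothblum. Accuracy
certificates for computational problems with convex structure.
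\emph{Mathematics of Operations Research} 35:52--78, 2010.

\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity
and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Rub} A.~Rubinstein. Settling the complexity of computing
approximate two-player Nash equilibria. In \emph{FOCS}, 2016.

\bibitem{Sandroni} A.~Sandroni. The reproducible properties of correct
forecasts. \emph{International Journal of Game Theory} 32:151--159, 2003.

\bibitem{SS} E.~Solan and O.~N.~Solan. Browder's theorem with general
parameter space. arXiv:2104.14612, 2021.

\bibitem{V06} V.~Vovk. Predictions as statements and decisions.
arXiv:cs/0606093, 2006.

\bibitem{V07} V.~Vovk. Continuous and randomized defensive forecasting:
unified view. arXiv:0708.2353, 2007.

\bibitem{VNTS} V.~Vovk, I.~Nouretdinov, A.~Takemura, and G.~Shafer.
Defensive forecasting for linear protocols. arXiv:cs/0506007, 2005.

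\bibitem{VS} V.~Vovk and G.~Shafer. Good randomized sequential probability
forecasting is always possible.
\emph{Journal of the Royal Statistical Society B} 67:747--763, 2005.

\bibitem{EVI} B.~H.~Zhang, I.~Anagnostides, E.~Tewolde, R.~E.~Berker,
G.~Farina, V.~Conitzer, and T.~Sandholm. Expected variational
inequalities. arXiv:2502.18605, 2025.

\bibitem{Z} M.~Zinkevich. Online convex programming and generalized
infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{A curve of forecasts}\label{app:curve}

Solving a variational inequality on growing finite-dimensional sets is the
classical Galerkin method (see, e.g., \cite{HS}). To obtain the exact
value in Theorem~\ref{thm:main} we need the approximate solutions to form
a continuous curve. For this we use Browder's theorem \cite{Browder} (see
also \cite{SS}): if $C$ is a non-empty finite-dimensional compact convex
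set and $\Sigma:[a,b]\times C\to C$ is continuous, then
$\{(t,f):\Sigma(t,f)=f\}$ has a connected subset that meets both
$\{a\}\times C$ and $\{b\}\times C$.

\begin{lemma}\label{lem:curve}
In the setting of \S\ref{sec:game}, let $S:\bF\to\bL$ be continuous. There
exist a separable closed subspace $E$, points $y^1,y^2,\ldots\in\bY$
satisfying \eqref{eq:norming}, and a continuous
$\gamma:[0,\infty)\to\bF$ such that $S(\gamma(t))\in E$ for all $t$ and
\[
  \limsup_{t\to\infty}\ip{S(\gamma(t))}{y^j-\gamma(t)}\le0
  \quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
We first construct $E$ and the $y^j$. Let $Y_1\subseteq\bY$ be a
singleton. Given a countable $Y_i\subseteq\bY$, let $E_i$ be the closed
span of the values of $S$ on the convex hull of $Y_i$; it is separable.
Choose a countable $Y_{i+1}$ with $Y_i\subseteq Y_{i+1}\subseteq\bY$ such
that $h(c)=\sup_{y\in Y_{i+1}}\ip cy$ for all $c$ in a countable dense
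subset of $E_i$. Enumerate $\bigcup_iY_i$ as $y^1,y^2,\ldots$, with
repetitions if necessary, and let $E$ be the closure of the increasing
union $\bigcup_iE_i$. The two sides of \eqref{eq:norming} are Lipschitz
and agree on a dense subset of $E$, so they agree on $E$. By continuity,
$S$ maps the closed convex hull $C$ of the $y^j$ into $E$.

Let $C_n$ be the convex hull of $y^1,\dots,y^n$, and let $\sigma_n$ be the
nearest-point projection onto $C_n$. Define a continuous map
$\Sigma:[1,\infty)\times C\to C$ by
\[
  \Sigma(n+\lambda,f):=(1-\lambda)\,\sigma_n(f+S(f))
  +\lambda\,\sigma_{n+1}(f+S(f))
\]
for $n\ge1$ and $\lambda\in[0,1]$. We claim that if $\Sigma(t,f)=f$ and
$t\in[n,n+1]$, then $f$ belongs to the compact set
\[
  Z_n:=\{f\in C_{n+1}:\ip{S(f)}{y^j-f}\le0\text{ for }j\le n\}.
\]
Indeed, put $z:=f+S(f)$ and let $j\le n$. The convex function
$x\mapsto\ip{z-x}{y^j-x}$ is non-positive at $\sigma_n(z)$ and at
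$\sigma_{n+1}(z)$, because $y^j\in C_n\subseteq C_{n+1}$. So it is
non-positive at their convex combination $f$, which is the claim.

Cover $Z_n$ by a finite family $\mathcal D_n$ of sets, each the
intersection of $C$ with a closed ball, on which
\begin{equation}\label{eq:approx}
  \ip{S(f)}{y^j-f}\le1/n\quad\text{for }j\le n.
\end{equation}
Call the closed sets $[n,n+1]\times D$ with $D\in\mathcal D_n$ the
\emph{cells of level $n$}. Join two cells by an edge if they intersect.
Each level has finitely many cells, and the levels of adjacent cells
differ by at most one, so this graph is locally finite. Since
$\Sigma(1,\cdot)\equiv y^1$, some cell of level $1$ contains $(1,y^1)$;
fix one and call it the root.

For an integer $T\ge2$, $\Sigma$ maps $[1,T]\times C_T$ into $C_T$.
Browder's theorem gives a connected set $\Gamma\subseteq[1,T]\times C_T$
of solutions of $\Sigma(t,f)=f$ that meets $t=1$ and $t=T$. It necessarily
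contains $(1,y^1)$. By the claim, $\Gamma$ is covered by the finitely many
cells of levels less than $T$. Those of them that meet $\Gamma$ form a
connected subgraph, since otherwise $\Gamma$ would split into two disjoint
non-empty relatively closed sets. Hence the root is connected to a cell of
level $T-1$.

As $T$ is arbitrary, the component of the root is infinite. By K\"onig's
lemma it contains an infinite path of distinct cells
$[n_i,n_i+1]\times D_i$, $i=0,1,\ldots$, and necessarily $n_i\to\infty$.
Choose $\gamma(i)\in D_i\cap D_{i+1}$ and interpolate linearly. On
$[i,i+1]$ the curve stays in the convex set $D_{i+1}\subseteq C$, where
\eqref{eq:approx} holds with $n=n_{i+1}$. This proves the lemma.
\end{proof}

\section{A hard vector field}\label{app:hard}

This appendix proves Theorem~\ref{thm:hard}. Chains of random directions
that can only be discovered one at a time are a standard tool in lower
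bounds for optimization \cite{NY,CDHS}. Here the chain is far longer than
the dimension, and the field must select, in a Lipschitz way, a few of its
members that have little correlation with $f$. A softened binary search
does this.

Put
\[
  N:=2^d,\qquad\eta:=3\sqrt{d/m},\qquad
  \kappa:=d\sqrt{k/m}\le\theta/24.
\]
Let $U$ be an $m\times N$ matrix whose entries are independent Gaussian
variables with mean $0$ and variance $1/m$, and let $u_1,\dots,u_N$ be its
columns.

\subsection*{Definition of the field}

For $f\in\bB$ let
\[
  b_j(f):=\max\{\eta,\ip{u_j}f,\dots,\ip{u_N}f\},
\]
so that $b_1\ge\dots\ge b_N\ge\eta$. Consider the following random search,
started from the interval of integers $[l,r]=[1,N]$. If $l=r$, return $l$.
Otherwise let $j:=(l+r-1)/2$ be the \emph{midpoint} and put
\[
  z:=\min\{b_j(f)/\eta-2,\,1\}\in[-1,1].
\]
Continue with $[j+1,r]$ with probability $\max\{z,0\}$, continue with
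$[l,j]$ with probability $\max\{-z,0\}$, and return $j$ with probability
$1-|z|$. Let $\pi(f)\in\R^N$ be the distribution of the index returned,
and set
\[
  w(f):=\frac{\pi(f)}{\|\pi(f)\|},\qquad S(f):=\frac{Uw(f)}{1+5\kappa}.
\]
Given $U$, this field is deterministic. We need three properties of the
search.

First, at each step at most one of the two continuations has positive
probability. So $\pi(f)$ is supported by a \emph{branch}, by which we mean
an index together with the $d$ midpoints met in the ordinary binary search
for it. There are at most $N$ branches, each with at most $d+1$ elements.
In particular, $\|\pi(f)\|\ge(d+1)^{-1/2}$ and
$\|w(f)\|_1\le\sqrt{d+1}$.

Second, if $\pi_j(f)>0$, then
\begin{align}
  j=N\quad&\text{or}\quad b_j(f)<3\eta,\label{eq:small}\\
  j=1\quad&\text{or}\quad b_{j-1}(f)>\eta.\label{eq:known}
\end{align}
If $j$ is returned as a midpoint, both follow from $\eta<b_j<3\eta$ and
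$b_{j-1}\ge b_j$. If it is returned when $l=r$, they follow because every
interval reached satisfies $r=N$ or $b_r<2\eta$, and $l=1$ or
$b_{l-1}>2\eta$.

Third, replacing $z$ by $z'$ changes the three probabilities at one step
by at most $2|z-z'|$ in total. There are at most $d$ steps, so
\begin{equation}\label{eq:pi}
  \|\pi(f)-\pi(f')\|_1\le\frac{2d}\eta\max_j|b_j(f)-b_j(f')|.
\end{equation}

\subsection*{The Lipschitz constant and the gap}

Let $\mathcal R$ be the event that
\[
  (1-5\kappa)\|v\|\le\|Uv\|\le(1+5\kappa)\|v\|
\]
for every $v\in\R^N$ supported by a union of at most $2k$ branches. The
singular values of a fixed $m\times n$ submatrix of $U$, $n\le m$, all lie
within $(\sqrt n+t)/\sqrt m$ of $1$ with probability at least
$1-2e^{-t^2/2}$ (\cite{DSz}, Theorem II.13). There are at most
$N^{2k}=4^{kd}$ unions, each of size $n\le4kd\le m$. For $t:=3\sqrt{kd}$
we have $(\sqrt n+t)/\sqrt m\le5\kappa$, so $\mathcal R$ fails with
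probability at most $2(4e^{-4.5})^{kd}<0.09$.

Suppose $\mathcal R$ holds. Then $S$ maps $\bB$ into $\bB$, and each $b_j$
is $(1+5\kappa)$-Lipschitz. By \eqref{eq:pi},
\begin{align*}
  \|S(f)-S(f')\|&\le\|w(f)-w(f')\|
  \le\frac{2\|\pi(f)-\pi(f')\|}{\|\pi(f)\|}\\
  &\le\frac{4d\sqrt{d+1}\,(1+5\kappa)}\eta\|f-f'\|
  \le3d\sqrt m\,\|f-f'\|.
\end{align*}
Since $d\le\sqrt m/24$, the field is $m$-Lipschitz.

Still assuming $\mathcal R$, let $P$ put weights $p_1,\dots,p_k$ on points
$f_1,\dots,f_k$ with $\pi_N(f_i)=0$ for all $i$. By \eqref{eq:small},
\[
  \ip{Uw(f_i)}{f_i}\le3\eta\|w(f_i)\|_1\le9\sqrt{d(d+1)/m}
  \le13\kappa/\sqrt k.
\]
The $w(f_i)$ are unit vectors with non-negative entries, so
$\|\sum_ip_iw(f_i)\|\ge1/\sqrt k$. As $h$ is now the norm,
\eqref{eq:gap} gives
\begin{equation}\label{eq:large}
  \gap(S,P)\ge\frac{1-5\kappa-13\kappa}{(1+5\kappa)\sqrt k}
  \ge\frac{1-23\kappa}{\sqrt k}>\frac{1-\theta}{\sqrt k}.
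\end{equation}

\subsection*{The end of the chain is not reached}

It remains to show that the algorithm is unlikely to find a point with
$\pi_N(f)>0$. For $q<N$, define $\pi^q$ and $S^q$ in the same way as $\pi$
and $S$, but with $b_j$ replaced by
\[
  b_j^q(f):=\max\bigl(\{\eta\}\cup\{\ip{u_i}f:j\le i<q\}\bigr).
\]
Property \eqref{eq:known} holds for this search too, so $\pi^q(f)$ is
supported by $\{1,\dots,q\}$. Hence $S^q$ depends only on
$u_1,\dots,u_q$.

Consider the modified run of the algorithm in which its $q$th query $f^q$
is answered by $S^q(f^q)$. (If the algorithm is undefined on some sequence
of answers, let it stop there.) In this run $f^q$ is determined by
$u_1,\dots,u_{q-1}$ and the algorithm's own randomness. So for $i\ge q$
the Gaussian tail bound gives
\[
  \Pr\{\ip{u_i}{f^q}>\eta\}\le e^{-m\eta^2/2}=e^{-4.5d}.
\]
Let $\mathcal H$ be the event that $\ip{u_i}{f^q}\le\eta$ for all queries
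$q$ and all $i\ge q$. There are fewer than $4^d$ such pairs, so
$\mathcal H$ fails with probability at most $(4e^{-4.5})^d<0.045$.

On $\mathcal H$ we have $b_j^q(f^q)=b_j(f^q)$ for all $j$ and $q$. Hence
$S^q(f^q)=S(f^q)$, and by induction on $q$ the modified run coincides with
the true one. Moreover, $\pi_N(f^q)=\pi^q_N(f^q)=0$, since $q<N$. The
output therefore satisfies \eqref{eq:large} on
$\mathcal R\cap\mathcal H$.

Conditionally on $\mathcal R$, the event $\mathcal H$ fails with
probability less than $0.045/0.91<0.1$. So there is a matrix $U$
satisfying $\mathcal R$ for which $\mathcal H$ has probability at least
$0.9$ over the algorithm's randomness. The corresponding field $S$ proves
Theorem~\ref{thm:hard}.\qed

\end{document}
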